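# The Limits of Learning Discovery Thresholds under Pairwise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralFDR learns a p-value threshold as a neural network of the hypothesis features. For independent hypotheses, its false discovery proportion (FDP) exceeds the nominal level by a slack of order $n^{-1/2}$. Under weak dependence, its guarantee has no rate and uses only the Lipschitz constant of the network. We determine how far this second guarantee can be improved when the hypotheses are pairwise independent.

Fix a feature distribution and a class of thresholds bounded away from zero. Consider all procedures that control the FDP under pairwise independence and, on i.i.d. data, compete with the thresholds in the class that satisfy the mirroring constraint. We show that their optimal slack equals, up to constants, the error of the best kernel approximation of the rejection regions.

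For uniform features on $[0,1]^d$, the optimal slack has order $n^{-1/(d+2)}$, both for the $(d+1)$-parameter family of slopes and for all thresholds with a given Lipschitz constant. For Gaussian features of growing dimension, a single Lipschitz neuron can be learned with vanishing slack if and only if $n$ is superpolynomial in $d$.

## 1 Introduction

A multiple testing procedure can gain power by letting the discovery threshold depend on features of the hypotheses. Xia, Zhang, Zou and Tse [1] proposed NeuralFDR, which represents the threshold by a multilayer perceptron. They argue that splines and kernels need exponentially many parameters in the feature dimension, whereas a network does not.

For independent hypotheses their theory supports this argument. With $L$ candidate thresholds and a fixed number of folds, their Theorem 1 bounds the FDP by $(1+\Delta)\alpha$, where $\Delta=O(\sqrt{\log L/(\alpha n)})$ at fixed confidence.

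The hypotheses in their applications are dependent, however. For this case, their Theorem 3 gives asymptotic control under weak dependence when the weights are clipped. The proof treats the network as an arbitrary Lipschitz function and covers the feature space with boxes. One would hope for a better argument, or a better procedure, that uses the small size of the network.

We show that this hope fails even for pairwise independent hypotheses. For such data, every empirical average has the same mean and variance as under independence. Our lower bounds therefore apply to every dependence assumption that admits pairwise independent data.

**Contribution.** We consider thresholds bounded away from zero and a known feature distribution. Power is measured on i.i.d. data against thresholds that satisfy the mirroring constraint in expectation.

- For every threshold class, we determine the optimal slack up to constants (Theorem 1). The lower bound covers all procedures, whether or not they use thresholds, mirroring or cross validation.
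- If slack $\Delta$ is attainable with $n$ hypotheses, then one fixed $n$-dimensional linear space approximates the whole class to $L^1$ error $O(\Delta)$. Weight clipping can be replaced by total boundedness in $L^1$, and by nothing weaker (Corollary 1).
- For uniform features on $[0,1]^d$, the optimal slack for weight-clipped networks has order $n^{-1/(d+2)}$ (Theorem 2). Slopes alone force this rate, although under independence they need only $O(\sqrt{d/n})$.
- For Gaussian features with $d\to\infty$, one Lipschitz neuron and the whole Lipschitz class become learnable under the same condition, $\log n/\log d\to\infty$ (Theorem 3).

**Related works.** Weak dependence was introduced for FDR analysis in [2] and extended to groups in [3]. IHW [4] and AdaPT [5] learn from features under independence assumptions on the null p-values or on the folds. Zhang [6] shows that mirror thresholds can lose FDR control under dependence. That result concerns a particular procedure. We know of no earlier matching bounds over all procedures for learning a threshold class under pairwise independence.

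The closest mathematical work concerns statistical query learning. The duality between $L^1$ approximation and bounded, nearly orthogonal functions appears in [7, 8], and kernel approximations of function classes are studied in [9]. We use this duality, and the hard functions in Theorem 3 follow [8]. Those lower bounds restrict the algorithm, while ours allow any algorithm.

The step that removes the restriction is Lemma 2. It embeds a mixture of i.i.d. laws in an exactly pairwise independent law, assuming only an operator norm bound. Earlier corrections of this kind, for bit strings, use the $\ell^1$ or $\ell^2$ norm of the correlations [10, 11]. Our proof uses Krivine's rounding [12] and an energy identity from the Kaczmarz algorithm [13]. The construction for Theorem 2 is in the spirit of discrepancy bounds for half-spaces [14].

## 2 Preliminaries

We use the model of [1]. Hypothesis $i$ is a tuple $(P_i,X_i,H_i)$ with $X_i\sim\mu$ and $\mathbb P(H_i=0\mid X_i=x)=\pi_0(x)$. Given $X_i=x$, the p-value is uniform if $H_i=0$ and has density $f_1(p\mid x)$ if $H_i=1$. Write $f(p\mid x)$ for the resulting mixture density. The data are *pairwise independent* if all tuples follow the same model and any two tuples are independent. By Etemadi's strong law [15], an infinite sequence of such tuples is weakly dependent in the sense of [1].

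Fix $\alpha\in(0,1/3]$, $\beta\in(0,1/10]$ and $\tau\in(0,1/4]$, and assume throughout that $n\ge 2/(\alpha\tau)$. A *threshold* is a measurable map $t:\mathcal X\to[\tau,1/2]$. Its numbers of discoveries, false discoveries and mirrored p-values are

$$D(t)=\#\{i:P_i<t(X_i)\},\qquad FD(t)=\#\{i:P_i<t(X_i),\ H_i=0\},$$
$$\widehat{FD}(t)=\#\{i:P_i>1-t(X_i)\}.$$

Call $t$ *feasible* if $\mathbb E\widehat{FD}(t)\le\alpha\,\mathbb ED(t)$. This is the population form of the constraint in NeuralFDR.

A model is *regular* if $f(p\mid x)\le1/\tau$ for $p\ge\tau$ and $\mathbb P(P_i<\tau)\ge\tau$. In a regular model, $\mathbb ED(t)\ge\tau n$ for every threshold. A model is *monotone* if $f_1(\cdot\mid x)$ is non-increasing for every $x$. Monotone models are regular.

A procedure may know $\mu$ and the threshold class $\mathcal T$, may randomize, and may reject any subset of the hypotheses. We write $D$ and $FD$ for its counts and set $FDP=FD/\max(D,1)$.

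**Definition 1** (Optimal slack). A procedure has slack $\Delta$ for $\mathcal T$ if both conditions below hold for feature law $\mu$.

- **(V)** For all pairwise independent data, $\mathbb P(FDP\le(1+\Delta)\alpha)\ge1-\beta$.
- **(P)** For i.i.d. data from any regular model and any feasible $t\in\mathcal T$, $\mathbb P(D\ge(1-\Delta)\mathbb ED(t))\ge1-\beta$.

Let $\Delta_n(\mathcal T)$ be the infimum of the attainable slacks. Let $\Delta_n^{\rm mon}(\mathcal T)\le\Delta_n(\mathcal T)$ be the infimum when (P) is required only for monotone models.

It is convenient to fold each p-value at $1/2$. Put $U_i=\min(P_i,1-P_i)$ and $Z_i=(X_i,U_i)$. Put $S_i=1$ if $P_i<1/2$ and $S_i=-1$ otherwise. Let $\nu=\mu\otimes\mathrm{Unif}(0,1/2)$. The folded rejection region of $t$ is $r_t(x,u)=\mathbb I\{u<t(x)\}$, and we write $\mathcal R(\mathcal T)=\{r_t:t\in\mathcal T\}$.

**Definition 2** (Kernel width). For a class $\mathcal F$ of $[0,1]$-valued functions on a probability space, let

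$$K_n(\mathcal F)=\inf_\Phi\ \sup_{r\in\mathcal F}\ \inf_{w\in\ell^2}\Big\{\|r-\langle w,\Phi\rangle\|_{L^1}+\frac{\|w\|}{\sqrt n}\Big\}.$$

Here $\Phi$ ranges over measurable maps into $\ell^2$ with $\int\|\Phi\|^2\le1$. We use the measure $\nu$ for $\mathcal R(\mathcal T)$ and $\mu$ for $\mathcal T$.

Thus $K_n$ is the approximation error plus the usual estimation error of the best kernel of unit trace.

**Motivating example.** This example allows thresholds equal to zero. Let the features be uniform on $\{0,1\}^d$. For $c\in\mathbb F_{47}^d$, let $G_c=\{x:\langle c,x\rangle=0\bmod 47\}$. In model $c$, take $\pi_0=1/2$ on $G_c$, $\pi_0=1$ elsewhere, and $f_1=\mathrm{Unif}(0,0.1)$. The threshold $0.1\cdot\mathbb I_{G_c}$ has limiting FDP $1/11$. A ReLU network with $O(d)$ hidden units computes it, and there are only $e^{O(d)}$ candidates.

Now draw $c$ uniformly and fix $k\ge2$. Any nontrivial linear combination of the $X_i$ over $\mathbb F_{47}$ vanishes with probability at most $2^{-d}$. So, outside an event of probability $\epsilon\le(47n)^k2^{-d}$, any $k$ feature vectors are linearly independent. Given such features, the indicators $\mathbb I\{X_i\in G_c\}$ are $k$-wise independent Bernoulli$(1/47)$ variables. On the exceptional event, replace them by independent ones.

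The resulting pairs $(P_i,X_i)$ are $k$-wise independent and follow the featureless model with $\pi_0=93/94$. Draw new labels $H_i$ independently from the posterior of that model. Every hypothesis is then null with conditional probability at least $93/103$.

Suppose a procedure makes a discovery with probability $q$ on i.i.d. data from model $c$, averaged over $c$. On these $k$-wise independent data, its FDR is at least $0.9(q-\epsilon)$. For fixed $k$, the bound is informative until $n$ is exponential in $d$.

## 3 Algorithm Description

Cross validation offers no general protection here, since one fold need not be independent of the others. We instead charge each candidate set for its distance from a kernel class fixed in advance.

For $A\subseteq\{1,\dots,n\}$, let $D(A)$ and $\widehat{FD}(A)$ count the $i\in A$ with $S_i=1$ and $S_i=-1$, respectively. Let $FD(A)$ count the nulls in $A$ with $S_i=1$. Put $J=\{i:U_i<\tau\}$ and $\rho=\sqrt{2n/\beta}$. Given $\Phi$ as in Definition 2, define

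$$\mathrm{pen}(A)=\rho+\inf_w\Big\{\rho\|w\|+\sum_{i\notin J}\big|\mathbb I_A(i)-\langle w,\Phi(Z_i)\rangle\big|\Big\}.$$

**Lemma 1** (Simultaneous mirroring bound). For pairwise independent data, with probability at least $1-\beta$,
$$FD(A)\le\widehat{FD}(A)+\mathrm{pen}(A)\quad\text{for all }A\supseteq J.$$

> **Algorithm 1** (input: $\mathcal T,\mu,\Delta$)
> 1. Choose $\Phi$ whose value in Definition 2 is less than $2K_n(\mathcal R(\mathcal T))$.
> 2. Among the sets $A\supseteq J$ with $\widehat{FD}(A)+\mathrm{pen}(A)\le(1+\Delta)\alpha D(A)$, choose one that maximizes $D(A)$.
> 3. Reject $\{i\in A:S_i=1\}$. If no set qualifies, reject nothing.

The algorithm serves to identify the statistical limit. We make no claim about its running time.

## 4 Theoretical Guarantees

**The optimal slack of an arbitrary class.**

**Theorem 1** (Characterization). There is a constant $C=C(\alpha,\beta,\tau)$ such that, for every $\mu$ and every nonempty threshold class $\mathcal T$,

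$$\tfrac1{14}K_n(\mathcal R(\mathcal T))\le\Delta_n(\mathcal T)\le C\,K_n(\mathcal R(\mathcal T)),\qquad \Delta^{\rm mon}_n(\mathcal T)\ge\tfrac17K_n(\mathcal T).$$

Algorithm 1 attains the upper bound. Both lower bounds remain true if (P) asks only for $D\ge\mathbb ED(t)/2$.

**Corollary 1** (What can replace weight clipping).

(a) If $\Delta_n^{\rm mon}(\mathcal T)<\epsilon$, there is a linear space of dimension at most $n$ within $L^1(\mu)$ distance $7\epsilon$ of every $t\in\mathcal T$.

(b) For fixed $\mathcal T$ and $\mu$, the following are equivalent: $\Delta_n(\mathcal T)\to0$; $\Delta_n^{\rm mon}(\mathcal T)\to0$; $\mathcal T$ is totally bounded in $L^1(\mu)$.

The lower bounds rest on the next lemma. Call a random function $\theta$ with $|\theta|\le1$ *$n$-diffuse* if

$$\mathbb E\langle\theta,F\rangle^2\le\|F\|_2^2/n\quad\text{for all }F\in L^2.$$

For a function $\eta$ with values in $[-1,1]$, let $Q_\eta$ be the law of $(Z,S)$ with $Z\sim\nu$, $S\in\{\pm1\}$ and $\mathbb E[S\mid Z]=\eta(Z)$.

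**Lemma 2** (Completion to pairwise independence). Let $\theta$ be $n$-diffuse in $L^2(\nu)$, take finitely many values, and have the same law as $-\theta$. Let $m$ and $b$ be constants with $0<b\le1-|m|$, and put $a=b/10$. There is a probability law $\mathbb M$ such that, under

$$0.9\,\mathbb E_\theta\big[Q_{m+a\theta}^{\otimes n}\big]+0.1\,\mathbb M,$$

the $Z_i$ are i.i.d. and the pairs $(Z_i,S_i)$ are pairwise independent with law $Q_m$.

In words, pairwise independent data with useless features can, with probability $0.9$, be an i.i.d. sample from a model with informative features.

**The sharp rate under weight clipping.** Let $g:[-1,1]\to[\tau,1/2]$ be continuously differentiable with $g'>0$. Define the slopes

$$\mathcal T_{\rm slope}=\{x\mapsto g(w_0+\langle w,x\rangle):|w_0|+\|w\|_1\le1\}.$$

**Theorem 2** (Fixed dimension). Let $\mu$ be uniform on $[0,1]^d$, with $d\ge1$. If $\mathcal T\supseteq\mathcal T_{\rm slope}$ and every $t\in\mathcal T$ is $\Lambda$-Lipschitz, then

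$$c\,n^{-1/(d+2)}\le\Delta_n(\mathcal T)\le C\,n^{-1/(d+2)},$$

where $c,C>0$ depend only on $d,\Lambda,g,\alpha,\beta,\tau$.

**Remark 1.** Take any fixed LeakyReLU architecture with the scaled sigmoid output of [1]. Clip its weights and biases to a bounded interval containing $[-2,2]$. Its thresholds are uniformly Lipschitz and bounded away from zero. They include the slopes: pass $1+w_0+\langle w,x\rangle\ge0$ through one unit per layer, then subtract $1$. So Theorem 2 applies. With five features, the largest dimension in the experiments of [1], the optimal rate is $n^{-1/7}$.

**Remark 2.** NeuralFDR satisfies the matching FDP bound under the following conditions. The model is regular, $\mu$ is uniform on $[0,1]^d$, and the number of folds is fixed. Each final threshold is $\Lambda$-Lipschitz, takes values in $[\tau,1/2]$, and satisfies $\widehat{FD}\le\alpha D$ on its validation fold. Then, under pairwise independence, $FDP\le(1+O(n^{-1/(d+2)}))\alpha$ with probability at least $1-\beta$.

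**Growing dimension.**

**Theorem 3** (A single neuron). Let $\mu=N(0,I_d)$, and fix a nonconstant $\Lambda$-Lipschitz function $g:\mathbb R\to[\tau,1/2]$. Let $\mathcal T_d$ be a class of $\Lambda$-Lipschitz thresholds containing $g(\langle w,x\rangle)$ for every unit vector $w$. As $d\to\infty$ with $n=n(d)$,

$$\Delta_n(\mathcal T_d)\to0\iff\Delta_n^{\rm mon}(\mathcal T_d)\to0\iff\frac{\log n}{\log d}\to\infty.$$

**Remark 3.** For strictly increasing $g$, the regions of the slopes and of the single neurons have VC dimension $O(d)$. If (V) were required only for independent data, the standard VC inequality would give slack $O(\sqrt{d/n})$ for both classes.

## 5 Discussion

Under pairwise independence, the number of network parameters does not determine how many hypotheses are needed. What matters is how well a fixed kernel approximates the rejection regions. In the settings of Theorems 2 and 3, the decision in [1] to use only the Lipschitz constant loses nothing in the rate or in the condition for learnability, respectively.

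Our bounds are worst-case statements. They do not rule out fast rates under assumptions that give exponential concentration, such as independence between bounded blocks. They show that an assumption beyond pairwise behavior is necessary for such rates.

Two restrictions remain. First, our upper bounds depend on the floor $\tau$, so they do not cover thresholds that tend to zero. Second, the lower bound in Theorem 2 uses non-monotone p-value densities, and we do not determine the exact rate of $\Delta_n^{\rm mon}$ there. Corollary 1 and Theorem 3 do cover monotone models.

## References

[1] F. Xia, M. J. Zhang, J. Zou, D. Tse. NeuralFDR: Learning discovery thresholds from hypothesis features. NeurIPS, 2017.

[2] J. Storey, J. Taylor, D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates. JRSS B, 2004.

[3] J. Hu, H. Zhao, H. Zhou. False discovery rate control with groups. JASA, 2010.

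[4] N. Ignatiadis, W. Huber. Covariate powered cross-weighted multiple testing. JRSS B, 2021.

[5] L. Lei, W. Fithian. AdaPT: An interactive procedure for multiple testing with side information. JRSS B, 2018.

[6] X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.

[7] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.

[8] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. COLT, 2021.

[9] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. COLT, 2020.

[10] N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. Inform. Process. Lett., 2003.

[11] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. RANDOM, 2018.

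[12] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math., 1979.

[13] R. Haller, R. Szwarc. Kaczmarz algorithm in Hilbert space. Studia Math., 2005.

[14] R. Alexander. Geometric methods in the study of irregularities of distribution. Combinatorica, 1990.

[15] N. Etemadi. An elementary proof of the strong law of large numbers. Z. Wahrsch. Verw. Gebiete, 1981.

[16] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.

[17] S. Greenberg, M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. Statist. Probab. Lett., 2014.

# Supplemental Materials

## A Proofs of the Theoretical Results

Lemmas 3–5 are in Section A.7.

### A.1 Proof of Lemma 1

Put $\xi_i=(1-H_i)S_i$. Under the null, $S_i$ is a fair sign independent of $Z_i$, and $U_i$ is uniform given $X_i$. Hence, for $F\in L^2(\nu)$,

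$$\mathbb E[\xi_iF(Z_i)]=0,\qquad\mathbb E[\xi_i^2F(Z_i)^2]\le\|F\|_2^2 .$$

By pairwise independence,

$$W=\Big(\sum_{i\in J}\xi_i\Big)^2+\Big\|\sum_{i\notin J}\xi_i\Phi(Z_i)\Big\|^2$$

has mean at most $2n$. So $W\le\rho^2$ with probability at least $1-\beta$. For $A\supseteq J$ and any $w$,

$$FD(A)-\widehat{FD}(A)\le\sum_{i\in A}\xi_i=\sum_{i\in J}\xi_i+\Big\langle w,\sum_{i\notin J}\xi_i\Phi(Z_i)\Big\rangle+\sum_{i\notin J}\xi_i\big(\mathbb I_A(i)-\langle w,\Phi(Z_i)\rangle\big).$$

On the event $W\le\rho^2$, apply Cauchy–Schwarz and $|\xi_i|\le1$, then take the infimum over $w$. ∎

### A.2 Proof of Lemma 2

Let $\theta$ take the values $\theta_1,\dots,\theta_L$ with probabilities $p_1,\dots,p_L$. Put $v(z)=(\sqrt{p_l}\,\theta_l(z))_{l\le L}$ and

$$\mathcal C(z,z')=\langle v(z),v(z')\rangle=\mathbb E[\theta(z)\theta(z')].$$

Then $\|v(z)\|\le1$. The matrix $\Sigma=\int vv^\top d\nu$ has the same nonzero eigenvalues as the operator $\mathbb E[\theta\otimes\theta]$, so $\|\Sigma\|\le1/n$.

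The law $\mathbb M$ must cancel the covariance $\mathcal C$ exactly. We first construct a matrix of bounded norm whose entries have conditional means $\mathcal C(Z_i,Z_j)$.

*Step 1: the matrix.* Draw $Z_1,\dots,Z_n$ i.i.d. from $\nu$. Set

$$G=I+\Sigma,\qquad y_i=G^{-1/2}v(Z_i),\qquad M_i=G(I-y_iy_i^\top).$$

Then $\|y_i\|\le1$ and $\mathbb E[I-y_iy_i^\top]=G^{-1}$, so $\mathbb EM_i=I$. Define a symmetric matrix $N$ with zero diagonal by

$$N_{ji}=N_{ij}=y_j^\top M_{j-1}\cdots M_{i+1}G\,y_i\qquad(i<j).$$

The factors $M_l$ are independent of each other and of $(Z_i,Z_j)$. Therefore

$$\mathbb E[N_{ij}\mid Z_i,Z_j]=y_j^\top Gy_i=\mathcal C(Z_i,Z_j).\tag{1}$$

*Step 2: its norm.* Fix $c\in\mathbb R^n$. Starting from $s_0=0$, define

$$o_j=\langle y_j,s_{j-1}\rangle,\qquad s_j=G\big(s_{j-1}+(c_j-o_j)y_j\big)=M_js_{j-1}+c_jGy_j.$$

Unrolling the recursion gives $o_j=\sum_{i<j}N_{ji}c_i$. With $q=1+1/n\ge\|G\|$,

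$$q^{-2}\|s_j\|^2\le\|s_{j-1}\|^2+2(c_j-o_j)o_j+(c_j-o_j)^2=\|s_{j-1}\|^2+c_j^2-o_j^2.$$

Multiply by $q^{-2(j-1)}$ and sum over $j$. The terms in $s$ telescope, leaving

$$\sum_jq^{-2(j-1)}o_j^2\le\sum_jq^{-2(j-1)}c_j^2 .$$

Thus $\|o\|\le q^{n-1}\|c\|\le e\|c\|$. The lower triangular part of $N$ has norm at most $e$, so $\|N\|\le2e$ for every realization of the $Z_i$.

*Step 3: signs with prescribed correlations.* Let $B=-0.09N$, so $\|B\|\le0.18e<1/2$. The $k$-th entrywise power of $B$ is a principal submatrix of $B^{\otimes k}$ and has norm at most $\|B\|^k$. Hence the matrix with entries $\sin(\pi B_{ij}/2)$ has norm at most $\sinh(\pi/4)<1$. It has zero diagonal, so adding $I$ gives a correlation matrix.

Given all the $Z_i$, let $\varepsilon_1,\dots,\varepsilon_n$ be the signs of a centered Gaussian vector with this correlation matrix. By the arcsine identity, they have conditional mean zero and conditional correlations $B_{ij}$. Then draw the $S_i\in\{\pm1\}$ independently with means $m+b\varepsilon_i$. This defines $\mathbb M$.

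*Step 4: the mixture.* In both components the $Z_i$ are i.i.d. from $\nu$, and $\mathbb E[S_i\mid Z_1,\dots,Z_n]=m$. For the first component this uses the symmetry of $\theta$. By (1), for $i\ne j$,

$$\mathbb E[(S_i-m)(S_j-m)\mid Z_i,Z_j]=\big(0.9a^2-0.1\cdot0.09\,b^2\big)\,\mathcal C(Z_i,Z_j)=0.$$

Uncorrelated signs are independent. So $((Z_i,S_i),(Z_j,S_j))$ has law $Q_m\otimes Q_m$. ∎

### A.3 Proof of Theorem 1

Write $K=K_n(\mathcal R(\mathcal T))$. Taking $w=0$ shows $K\le1$.

*Upper bound.* We have $\int r_t\,d\nu\ge2\tau$ and $|\int\langle w,\Phi\rangle\,d\nu|\le\|w\|$. Hence

$$K\ge\inf_{s\ge0}\{(2\tau-s)_++s/\sqrt n\}=2\tau/\sqrt n.\tag{2}$$

By Lemma 1, Algorithm 1 satisfies (V) for every $\Delta$.

For (P), fix a regular model and a feasible $t\in\mathcal T$. Let $A_t=\{i:r_t(Z_i)=1\}$, which contains $J$. Choose $w$ with $\|r_t-\langle w,\Phi\rangle\|_1+\|w\|/\sqrt n\le2K$. On $\{u\ge\tau\}$, the density of $Z_i$ with respect to $\nu$ is $(f(u\mid x)+f(1-u\mid x))/2\le1/\tau$. Therefore

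$$\mathbb E\,\mathrm{pen}(A_t)\le\rho+2nK\big(\sqrt{2/\beta}+1/\tau\big).$$

The counts $D(t)$ and $\widehat{FD}(t)$ have variance at most $n$. Together with (2), this shows that

$$Y=\mathrm{pen}(A_t)+|D(t)-\mathbb ED(t)|+|\widehat{FD}(t)-\mathbb E\widehat{FD}(t)|$$

has mean at most $C_1nK$, where $C_1=C_1(\beta,\tau)$.

Set $\Delta=3C_1K/(\alpha\beta\tau)$. We may assume $\Delta<1$, since rejecting nothing has slack $1$. With probability at least $1-\beta$,

$$Y\le y:=C_1nK/\beta\le\Delta\alpha\,\mathbb ED(t)/3 .$$

On this event,

$$\widehat{FD}(A_t)+\mathrm{pen}(A_t)\le\alpha\,\mathbb ED(t)+y\le(1+\Delta)\alpha\big(\mathbb ED(t)-y\big)\le(1+\Delta)\alpha D(t).$$

So $A_t$ qualifies in step 2. The algorithm makes at least $D(t)\ge(1-\Delta)\mathbb ED(t)$ discoveries.

*Lower bound.* Fix $0<\kappa<K$. Lemma 3(ii) gives a finitely valued, $n$-diffuse $\theta$ such that each of its values satisfies $\langle\theta,r_t\rangle\ge\kappa$ for some $t\in\mathcal T$. Put

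$$m_0=\frac{1-\alpha}{1+\alpha},\qquad b=1-m_0,\qquad a=\frac b{10},\qquad m=m_0-a\kappa.$$

Since $\alpha\le1/3$, the function $\eta=m+a\theta$ takes values in $[0,1)$, and $b\le1-|m|$.

Under $Q_\eta$, the conditional density of the p-value is $1+\eta(x,p)$ for $p<1/2$ and $1-\eta(x,1-p)$ for $p>1/2$. This is a regular model, with $\pi_0=1-m-a>0$. A threshold $t$ is feasible in it exactly when

$$\int r_t(1-\eta)\,d\nu\le\alpha\int r_t(1+\eta)\,d\nu .$$

This is equivalent to $\int r_t(\eta-m_0)\,d\nu\ge0$, that is, to $\langle\theta,r_t\rangle\ge\kappa\int r_t\,d\nu$. So every value of $\theta$ gives a model with a feasible $t\in\mathcal T$.

Suppose a procedure satisfies (V) with $\Delta\le\kappa/14$, and satisfies (P) in the weak form $D\ge\mathbb ED(t)/2$. Under each $Q^{\otimes n}_{m+a\theta}$, it makes at least $\tau n/2$ discoveries with probability at least $0.9$.

Multiply $\theta$ by an independent fair sign and apply Lemma 2. Under the resulting law,

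$$\mathbb P(D\ge\tau n/2)\ge0.9\cdot\tfrac12\cdot0.9=0.405 .$$

Now assign labels independently, given all the pairs $(Z_i,S_i)$. If $S_i=-1$, set $H_i=0$. If $S_i=1$, set $H_i=0$ with probability $\alpha'=(1-m)/(1+m)$. The tuples are pairwise independent and follow the model with $\pi_0=1-m$ and $f_1=\mathrm{Unif}(0,1/2)$. Moreover,

$$\alpha'\ge\alpha+\frac{a\kappa}2=\alpha\Big(1+\frac{\kappa}{10(1+\alpha)}\Big)>\alpha\Big(1+\frac\kappa{14}\Big).$$

Given the observations and the output of the procedure, $FD$ stochastically dominates $\mathrm{Bin}(D,\alpha')$. If $D\ge\tau n/2$, then $D\alpha'>1$, and Lemma 5 gives $FDP\ge\alpha'$ with conditional probability greater than $1/4$. Thus

$$\mathbb P(FDP>(1+\Delta)\alpha)\ge0.405/4>0.1\ge\beta,$$

which contradicts (V). Letting $\kappa\uparrow K$ proves the bound.

*Monotone models.* Fix $0<\kappa_0<K_n(\mathcal T)$; note that $K_n(\mathcal T)\le1/2$. Apply Lemma 3(ii) to $\mathcal T$ in $L^2(\mu)$. The resulting $\theta$ depends only on $x$. By Jensen's inequality it is also $n$-diffuse in $L^2(\nu)$, and $\langle\theta,r_t\rangle_\nu=2\langle\theta,t\rangle_\mu$.

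Repeat the argument with $\kappa=2\kappa_0$. Now $\eta\ge0$ depends only on $x$, so all the i.i.d. models used are monotone. This gives $\Delta_n^{\rm mon}(\mathcal T)\ge\kappa_0/7$. ∎

### A.4 Proof of Corollary 1

(a) By Theorem 1, some $\Phi$ has value less than $7\epsilon$ for $\mathcal T$. The operator $w\mapsto\langle w,\Phi\rangle$ has Hilbert–Schmidt norm at most $1$, so its $(n+1)$-th singular value is at most $n^{-1/2}$. Let $V$ be the span of its first $n$ left singular vectors. Every $\langle w,\Phi\rangle$ is within $\|w\|/\sqrt n$ of $V$ in $L^2$, and hence in $L^1$. The triangle inequality finishes the proof.

(b) Suppose $\Delta_n^{\rm mon}\to0$. By (a), the bounded set $\mathcal T$ is uniformly approximated by finite-dimensional spaces to any accuracy. It is therefore totally bounded.

Conversely, let $t_1,\dots,t_L$ be an $\epsilon$-net, and take $\Phi=(r_{t_l})_{l\le L}/\sqrt L$. Since $\|r_t-r_{t'}\|_1=2\|t-t'\|_1$, we get $K_n(\mathcal R(\mathcal T))\le2\epsilon+\sqrt{L/n}$. Theorem 1 then gives $\Delta_n\to0$, which implies $\Delta_n^{\rm mon}\to0$. ∎

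### A.5 Proof of Theorem 2 and Remark 2

*Lower bound.* In $L^2[-1,1]$, take the component of $\mathbb I_{(0,1]}$ orthogonal to the polynomials of degree less than $d$. Normalize it to have supremum norm $1$, extend it by zero, and call it $\psi$. Then $\int_0^1\psi>0$. The vanishing moments give $|\hat\psi(y)|\le C\min(1,|y|^d)$, so

$$C_\psi=\sup_{y\neq0}|\hat\psi(y)|^2/|y|^d<\infty .$$

Let $\gamma=\min g'$ and $0<h\le1/2$. Draw $(w_0,w)$ uniformly from $\{|w_0|+\|w\|_1\le1/2\}$ and write $\ell(x)=w_0+\langle w,x\rangle$. Define

$$\theta(x,g(s))=\frac{\gamma}{g'(s)}\,\psi\Big(\frac{\ell(x)-s}h\Big)\qquad(-1\le s\le1),$$

and set $\theta(x,u)=0$ for $u$ outside the range of $g$. Then $|\theta|\le1$. The slope $t=g\circ\ell$ satisfies

$$\langle\theta,r_t\rangle=2\gamma h\int_0^1\psi.\tag{3}$$

For $F\in L^2(\nu)$, put $\tilde F(x,s)=F(x,g(s))$ on $[0,1]^d\times[-1,1]$ and $\tilde F=0$ elsewhere. Then $2\gamma\|\tilde F\|_2^2\le\|F\|_{L^2(\nu)}^2$ and $\langle\theta,F\rangle=2\gamma\,\Psi(w_0,w)$, where

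$$\Psi(w_0,w)=\iint\psi\Big(\frac{w_0+\langle w,x\rangle-s}h\Big)\tilde F(x,s)\,dx\,ds .$$

The Fourier transform of $\Psi$ in $w_0$, at frequency $\omega$, is $h\hat\psi(h\omega)\hat{\tilde F}(-\omega w,\omega)$. Use Plancherel's identity and substitute $\zeta=-\omega w$:

$$\int_{\mathbb R^{d+1}}\Psi^2=h^{d+2}\iint\frac{|\hat\psi(h\omega)|^2}{|h\omega|^d}\,|\hat{\tilde F}(\zeta,\omega)|^2\,d\zeta\,d\omega\le C_\psi h^{d+2}\|\tilde F\|_2^2 .$$

The density of $(w_0,w)$ is bounded in terms of $d$. Hence $\mathbb E\langle\theta,F\rangle^2\le Ch^{d+2}\|F\|_2^2$. For $h=c\,n^{-1/(d+2)}$ with $c$ small, $\theta$ is $n$-diffuse. Equation (3), Lemma 3(i) and Theorem 1 give the lower bound.

*Upper bound.* Put $\Delta=Cn^{-1/(d+2)}$ with $C$ large; we may assume $\Delta<1$. Maximize $D(t)$ over all $\Lambda$-Lipschitz thresholds subject to

$$D(t)\ge\tau n/2,\qquad\widehat{FD}(t)\le(1+\Delta/2)\alpha D(t).$$

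Reject nothing if no threshold qualifies.

Apply Lemma 4 with $Y_i=\xi_i$ and $B=1$. In any model, with probability at least $1-\beta$, all these thresholds satisfy

$$FD(t)-\widehat{FD}(t)\le\sum_i\xi_ir_t(Z_i)\le\Delta\alpha\tau n/4 .$$

This gives (V).

Now fix a feasible $t$ in a regular model. By Chebyshev's inequality, with probability at least $1-\beta$, both $D(t)$ and $\widehat{FD}(t)$ are within $\sqrt{2n/\beta}$ of their means. Since $\mathbb ED(t)\ge\tau n$ and $\Delta\ge Cn^{-1/2}$, the threshold $t$ then qualifies and $D(t)\ge(1-\Delta)\mathbb ED(t)$. This gives (P).

*Remark 2.* Apply Lemma 4 on each fold to $D$, $FD$ and $\widehat{FD}$, with $B=1/\tau$. With probability at least $1-\beta$, all these counts, divided by the fold size $n'$, are uniformly within $\delta=O(n^{-1/(d+2)})$ of their means. Also $\mathbb EFD(t)\le\mathbb E\widehat{FD}(t)$ for each fixed $t$. So each final threshold satisfies

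$$FD_{\rm test}\le\widehat{FD}_{\rm cv}+2\delta n'\le\alpha D_{\rm cv}+2\delta n'\le\alpha D_{\rm test}+4\delta n',$$

and $D_{\rm test}\ge(\tau-\delta)n'$. For large $n$, summing over folds gives $FDP\le\alpha+4\delta/(\tau-\delta)$. ∎

### A.6 Proof of Theorem 3

*Necessity.* Suppose $n\le d^A$ along a subsequence, and fix an integer $k>2A$. The function $g$ is not a polynomial. Its $L^1(N(0,1))$ distance $\kappa$ from the polynomials of degree less than $k$ is therefore positive. By Hahn–Banach, there is a function $\psi$ with $|\psi|\le1$ that is orthogonal to these polynomials and satisfies $\langle\psi,g\rangle=\kappa$.

Let $\theta_w(x)=\psi(\langle w,x\rangle)$, with $w$ uniform on the unit sphere. The Hermite expansion gives $|\langle\theta_w,\theta_{w'}\rangle|\le|\langle w,w'\rangle|^k$. For an independent copy $w'$, the Hilbert–Schmidt norm gives

$$\|\mathbb E[\theta_w\otimes\theta_w]\|^2\le\mathbb E\langle\theta_w,\theta_{w'}\rangle^2\le\mathbb E\langle w,w'\rangle^{2k}\le(2k/d)^k .$$

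So $\theta_w$ is $n$-diffuse for large $d$ in the subsequence. Its inner product with $g(\langle w,\cdot\rangle)$ is $\kappa$. Lemma 3(i) and Theorem 1 give $\Delta_n^{\rm mon}(\mathcal T_d)\ge\kappa/7$, and $\kappa$ does not depend on $d$.

*Sufficiency.* We use the noise sensitivity argument of [16]. Fix $k\ge2$. Let $\Pi$ project $L^2(\nu)$ onto the functions that are polynomials in $x$ of degree less than $k$. Let $\Pi'$ average in $u$ over $k$ equal bins. These projections commute. For each $x$, the function $r_t(x,\cdot)$ is nonconstant on at most one bin, so $\|r_t-\Pi'r_t\|_2^2\le1/k$.

Let $X,X'$ be standard Gaussian vectors with coordinatewise correlation $\lambda=1-1/k$. For a function $F$ with Hermite components $F_j$,

$$\mathbb E(F(X)-F(X'))^2=2\sum_j(1-\lambda^j)\|F_j\|_2^2 .$$

For $F=t$, this is at most $(2/k)\,\mathbb E\|\nabla t\|^2\le2\Lambda^2/k$. Apply the identity also to $F=r_t(\cdot,u)$, and average over $u$. Since $1-\lambda^k\ge1/2$,

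$$\|r_t-\Pi r_t\|_2^2\le2\,\mathbb E|t(X)-t(X')|\le3\Lambda/\sqrt k .$$

The range of $\Pi\Pi'$ has dimension $N\le k(d+1)^k$. Take $\Phi$ to be an orthonormal basis of this range divided by $\sqrt N$. Then

$$K_n(\mathcal R(\mathcal T_d))\le\sqrt{3\Lambda}\,k^{-1/4}+k^{-1/2}+\sqrt{k(d+1)^k/n}.$$

If $\log n/\log d\to\infty$, the last term tends to zero for every fixed $k$. Let $k\to\infty$ afterwards and apply Theorem 1. Since $\Delta_n^{\rm mon}\le\Delta_n$, the three conditions are equivalent. ∎

### A.7 Ancillary lemmas

**Lemma 3** (Duality).

(i) If an $n$-diffuse $\theta$ satisfies $\sup_{r\in\mathcal F}\langle\theta,r\rangle\ge\kappa$ almost surely, then $K_n(\mathcal F)\ge\kappa$.

(ii) If $0<\kappa<K_n(\mathcal F)$, there is a finitely valued, $n$-diffuse $\theta$ such that each of its values satisfies $\langle\theta,r\rangle\ge\kappa$ for some $r\in\mathcal F$.

*Proof.* (i) For any admissible $\Phi=(\phi_k)$, we have $\mathbb E\|\int\theta\Phi\|^2=\sum_k\mathbb E\langle\theta,\phi_k\rangle^2\le1/n$. So $\|\int\theta\Phi\|\le n^{-1/2}$ with positive probability. On that event, for all $r$ and $w$,

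$$\langle\theta,r\rangle\le\|r-\langle w,\Phi\rangle\|_1+\|w\|/\sqrt n .$$

Take the infimum over $w$ and the supremum over $r$.

(ii) Let $\mathcal G$ be the set of positive operators on $L^2$ with trace at most $1$. It is convex and compact in the weak* topology, viewing trace-class operators as the dual of the compact operators. Each map $\Gamma\mapsto\langle\theta,\Gamma\theta\rangle$ is continuous in this topology.

Given $\Gamma=\sum_k\lambda_ke_k\otimes e_k\in\mathcal G$, take $\Phi=(\sqrt{\lambda_k}e_k)_k$. The formula

$$\mathsf n(r)=\inf_w\{\|r-\langle w,\Phi\rangle\|_1+\|w\|/\sqrt n\}$$

defines a seminorm on $L^1$. Since $K_n(\mathcal F)>\kappa$, some $r\in\mathcal F$ has $\mathsf n(r)>\kappa$.

Hahn–Banach gives a linear functional dominated by $\mathsf n$ that equals $\mathsf n(r)$ at $r$. Because $\mathsf n\le\|\cdot\|_1$, it is represented by a function $\theta$ with $|\theta|\le1$. Because $\mathsf n(\langle w,\Phi\rangle)\le\|w\|/\sqrt n$, it satisfies $\langle\theta,\Gamma\theta\rangle=\|\int\theta\Phi\|^2\le1/n$. After multiplying $\theta$ by $\kappa/\mathsf n(r)<1$, we have $\langle\theta,r\rangle=\kappa$ and $\langle\theta,\Gamma\theta\rangle<1/n$.

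The open sets $\{\Gamma:\langle\theta,\Gamma\theta\rangle<1/n\}$ obtained in this way cover $\mathcal G$. Choose a finite subcover, given by $\theta_1,\dots,\theta_L$. The minimax theorem provides probabilities $p_l$ with $\sum_lp_l\langle\theta_l,\Gamma\theta_l\rangle\le1/n$ for all $\Gamma\in\mathcal G$. Taking $\Gamma=F\otimes F/\|F\|_2^2$ shows that this distribution is $n$-diffuse. ∎

**Lemma 4** (Lipschitz regions). Let $\mu$ be uniform on $[0,1]^d$. Let $(Z_i,Y_i)$ be identically distributed and pairwise independent, with $|Y_i|\le1$. Assume $\mathbb E[|Y_1|\,\mathbb I_Q(Z_1)]\le B\nu(Q)$ for all measurable $Q\subseteq\{u\ge\tau\}$. Then, over all $\Lambda$-Lipschitz thresholds,

$$\mathbb E\sup_t\Big|\frac1n\sum_iY_ir_t(Z_i)-\mathbb E[Y_1r_t(Z_1)]\Big|\le C(d,\Lambda,B)\,n^{-1/(d+2)} .$$

*Proof.* The fixed set $\{u<\tau\}$ contributes at most $n^{-1/2}$.

At level $j$, partition $[0,1]^d\times[\tau,1/2)$ into $2^{j(d+1)}$ congruent dyadic boxes. For a box $Q$, let $e(Q)$ and $e'(Q)$ be the centered empirical averages of $Y\mathbb I_Q(Z)$ and $|Y|\mathbb I_Q(Z)$. Put $V_j^2=\sum_Q(e(Q)^2+e'(Q)^2)$, summing over the boxes of level $j$. Pairwise independence gives $\mathbb EV_j^2\le2/n$.

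The graph of $t$ crosses at most $C2^{jd}$ boxes of level $j$. Fix a last level $j_0$. The part of the region of $t$ in $\{u\ge\tau\}$ is a disjoint union of at most $C2^{jd}$ whole boxes of each level $j\le j_0$, together with a subset of the crossed boxes of level $j_0$.

By Cauchy–Schwarz, the whole boxes of level $j$ contribute at most $C2^{jd/2}V_j$. The remaining subset contributes at most the empirical plus the expected $|Y|$-mass of the crossed boxes. This is at most $CB2^{-j_0}+C2^{j_0d/2}V_{j_0}$.

These bounds do not depend on $t$. The expected supremum is therefore at most $C(2^{j_0d/2}n^{-1/2}+2^{-j_0})$. Choose $2^{j_0}$ within a factor of two of $n^{1/(d+2)}$. ∎

**Lemma 5** (Greenberg and Mohri [17]). If $W\sim\mathrm{Bin}(k,p)$ and $kp>1$, then $\mathbb P(W\ge kp)>1/4$.
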